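\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\SB}{\mathcal{S}_B}

\begin{document}
\title{Envelope state-action control barrier functions: Trading uniform learning accuracy for online evaluations in non-convex safety filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-action control barrier function (SACBF) lets a safety filter assess inputs without running a model. He et al.\ proved that a learned SACBF gives safety and recursive feasibility when its uniform error $\Delta$ is at most half of the contraction margin $\lambda$. Convex parameterizations may be unable to reach this accuracy, while general ones leave a non-convex program to be solved online. This paper obtains the same guarantee, on the same safe set, with explicit algorithms, by learning an infimal convolution of the SACBF. We assume a compact convex input set in $\mathbb{R}^n$ of diameter $D$ and an SACBF that is $L$-Lipschitz in the input, and we put $\Gamma=LD/\lambda$. For a positive integer $m$, fixed $n$, and fixed $\Delta/\lambda<1/(2m)$, a safe input is found with $O(\Gamma^{n/m})$ evaluations of the learned function. If $\Delta$ is a small enough multiple of $\lambda/(n\ln\Gamma)$, then $O(n^2\ln^2(n\Gamma))$ evaluations suffice. In both cases the correction of the nominal input is within any fixed factor greater than one of the bound guaranteed by exact global optimization. For filters that access the dynamics only by such evaluations, the original target needs on the order of $\Gamma^n$ of them even when $\Delta=0$. Moreover, among all targets that depend non-expansively on the SACBF, the exponent $n/m$ is optimal whenever $1/(2m+2)<\Delta/\lambda<1/(2m)$.
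\end{abstract}

\section{Introduction}
Controllers obtained by supervised or reinforcement learning (RL) can perform well and still violate state constraints. A safety filter addresses this by replacing each proposed input with a nearby one that keeps the state in a controlled-invariant set \cite{wabersich}. This set is often described by a control barrier function (CBF). For discrete-time nonlinear systems, the CBF is usually learned and the filter is usually a non-convex program. A complete guarantee must therefore account for both the learning error and the online computation.

He, Shi, van den Boom, and De Schutter \cite{he} proposed to learn a state-action CBF (SACBF) $Q(x,u)=B(f(x,u))$, where $f$ is the model and $B$ is a CBF whose safe set contracts with a margin $\lambda$. Their main safety result \cite[Theorem 2(iii)]{he} shows that a uniform error $\Delta\le\lambda/2$ is harmless. It is the starting point of this paper. They also describe a conflict between safety and online efficiency. An approximator that is convex in the input may be too inaccurate, and a general neural network makes the filter hard to solve. Indeed, they attribute constraint violations in their simulations to inexact solutions of the non-convex filter.

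Subsequent work has widened the scope of state-action certificates. Model-free synthesis and an error-to-state safety analysis are developed in \cite{he2}, learned filters are formally verified in \cite{li}, and exact state-action certificates for the maximal robust safe set are given in \cite{oh}. To reduce the online cost, the projection has been replaced by a trained network \cite{faith}, or by a search on the segment between the nominal input and a fallback input \cite{chuang}. To our knowledge, none of these works bounds, in terms of the learning error, the effort needed to find a safe and nearly closest input when the safe inputs form a general non-convex set.

Our methods draw on several known ideas. Sequential and coarse-to-fine critics \cite{metz,seo} split a search over inputs into stages, and surrogate critics with fewer local optima are studied in \cite{jain}. Infimal convolution \cite{rw} and compass search \cite{kolda} are classical, and our distance penalty is modeled on Ekeland's principle \cite{ekeland}. The lower bounds use the hidden-minimum argument of global optimization \cite{ny}, the device of answering inexact queries with typical values \cite{singer}, and Bobkov's tensorization method for the supremum distance \cite{bobkov}.

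Throughout, the input set is compact and convex, $Q$ is Lipschitz in the input, and the learning error is uniformly bounded. With the input dimension $n$ and the resolution $\Gamma$ defined in Section \ref{sec:pre}, the contributions are as follows.

\noindent\textbf{(i) Safety without a non-convex solver:} We introduce envelope SACBFs, which have the same domain and safe set as $Q$ and no larger Lipschitz constant. For $\Delta<\lambda/(2m)$ we give a safe, recursively feasible, and nearly minimally invasive filter that uses $O(\Gamma^{n/m})$ evaluations, for fixed $n$ and $\Delta/\lambda$. The case $m=1$ gives the conclusion of \cite[Theorem 2(iii)]{he} for $\Delta<\lambda/2$, and each further $m$ lowers the exponent.

\noindent\textbf{(ii) Polynomially many evaluations:} For an error of order $\lambda/(n\ln\Gamma)$, the same guarantees hold with $O(n^2\ln^2(n\Gamma))$ evaluations and projections onto the input set. The system need not be control-affine, and its safe inputs may form a disconnected set.

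\noindent\textbf{(iii) Matching lower bounds:} We consider randomized filters that access the dynamics only through a learned function whose labels depend non-expansively on $Q$. In this model, the cost in (i) is optimal up to a factor $O(\ln\Gamma)$ when $\Delta>\lambda/(2m+2)$, and the tolerance in (ii) is optimal up to a factor $O(\ln(n\ln\Gamma))$. With the original target $Q$, on the order of $\Gamma^n$ evaluations are necessary even if learning is exact.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Preliminaries}
The system is
\begin{equation}\label{system}
x_{t+1}=f(x_t,u_t),\quad t=0,1,\ldots,
\end{equation}
with $f:\mathcal{X}\times U\to\mathcal{X}$ continuous and $\mathcal{X}\subseteq\mathbb{R}^{n_x}$. The state has to remain in $X=\{x\in\mathcal{X}\mid h(x)\le0\}$. The input set $U\subset\mathbb{R}^n$ is compact and convex, with diameter $D>0$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $[y]_+=\max\{y,0\}$. The projection onto $U$ is denoted by $\Pi$. It is a convex quadratic program for a polytope and a saturation for a box.

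At each time step the filter receives a nominal input $v\in U$, which may come from any policy. A proposal outside $U$ is first projected onto $U$.

\subsection{Control barrier functions}
We use two notions from \cite{he}.

\begin{definition}[Contractive-set CBF]
Let $\lambda>0$. A continuous $B:\mathcal{X}\to\mathbb{R}$ is a $\lambda$-contractive-set CBF if $\SB:=\{x\mid B(x)\le0\}$ is a non-empty subset of $X$ and $\min_{u\in U}B(f(x,u))\le-\lambda$ for all $x\in\SB$.
\end{definition}

\begin{definition}[SACBF]
A continuous $F:\mathcal{X}\times U\to\mathbb{R}$ is an SACBF with the non-empty safe set $\mathcal{S}\subseteq X$ if, for each $x\in\mathcal{S}$, the inequality $F(x,u)\le0$ has a solution $u\in U$ and all its solutions satisfy $f(x,u)\in\mathcal{S}$.
\end{definition}

We fix a $\lambda$-contractive-set CBF $B$, for instance one generated by \cite[Theorem 1]{he}, and put $Q(x,u)=B(f(x,u))$. For $x\in\SB$,
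\begin{equation}\label{basic}
\min_{u\in U}Q(x,u)\le-\lambda,\qquad Q(x,u)\le0\ \Rightarrow\ f(x,u)\in\SB .
\end{equation}

\begin{assumption}\label{A1}
For every $x\in\SB$, the function $Q(x,\cdot)$ is $L$-Lipschitz on $U$.
\end{assumption}

This holds whenever $f$ and $B$ are Lipschitz. We call $\Gamma:=LD/\lambda$ the resolution. Enlarging $L$ if necessary, we take $\Gamma\ge2$.

Given $Q_\theta$ with $|Q_\theta-Q|\le\Delta\le\lambda/2$ on $\SB\times U$, \cite[Theorem 2(iii)]{he} states that the filter
\begin{equation}\label{old}
\min_{u\in U}\|u-v\|\quad\text{s.t.}\quad Q_\theta(x,u)\le-\lambda+\Delta
\end{equation}
is recursively feasible and satisfies the state constraint from every initial state in $\SB$. Every input with $Q\le-\lambda$ is feasible in \eqref{old}, and no other input is feasible if $Q_\theta=Q+\Delta$. Hence the best bound on the correction that \eqref{old} guarantees is
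\begin{equation}\label{dist}
d(x,v):=\min\{\|w-v\|\mid w\in U,\ Q(x,w)\le-\lambda\}.
\end{equation}

\subsection{Limitations of the existing guarantee}
\emph{Problem P1: convex approximators may be too inaccurate.} Suppose that two inputs have $Q\le-\lambda$ and their midpoint has $Q>0$, as when an obstacle can be passed on either side. Then every $Q_\theta$ that is convex in $u$ has $\Delta>\lambda/2$.

\emph{Problem P2: general approximators need a global search.} Feasibility of \eqref{old} does not tell us how to find a feasible point. The function $Q(x,\cdot)$ may be constant outside a small ball, and then better learning does not help to locate that ball.

\section{Envelope state-action control barrier function}
To handle both problems, we keep a general approximator and change its target, so that values at unsafe inputs indicate where the safe inputs are.

\begin{definition}[Envelope]
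A kernel is a non-decreasing, lower semicontinuous function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The corresponding envelope of $Q$ is
\begin{equation}\label{envelope}
F(x,u):=\min_{w\in U}\big\{[Q(x,w)+\lambda]_++\psi(\|u-w\|)\big\}.
\end{equation}
A minimizer $w$ is called a witness of $u$ at $x$.
\end{definition}

\begin{lemma}\label{lem:env}
(i) For all $x,x'\in\mathcal{X}$ and $u,u'\in U$,
\[
|F(x,u)-F(x',u')|\le\max_{w,w'\in U,\ \|w-w'\|\le\|u-u'\|}|Q(x,w)-Q(x',w')|.
\]
In particular, $F$ is continuous, and a Lipschitz constant of $Q$ in $x$, in $u$, or in $(x,u)$ is also one of $F$.

(ii) For fixed $\lambda$ and $\psi$, the envelopes of $Q$ and $Q'$ satisfy $\|F-F'\|_\infty\le\|Q-Q'\|_\infty$.

(iii) Under Assumption \ref{A1}, if $x\in\SB$ and $w$ is a witness of $u$ at $x$, then
\begin{equation}\label{witness}
Q(x,u)\le-\lambda+F(x,u)+L\|u-w\|.
\end{equation}
If also $\psi(t)>0$ for $t>\lambda/L$, then $F$ is an SACBF with the safe set $\SB$.
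\end{lemma}

The proof is in Appendix \ref{app:env}. When $B$ is the value function of the reachability problem in \cite{he}, a label $F(x,u)$ is computed offline by adding one stage, with input $w$, to that problem. On the learned function $F_\theta$ we impose the same type of condition as \cite{he} imposes on $Q_\theta$.

\begin{assumption}\label{A2}
$|F_\theta(x,u)-F(x,u)|\le\Delta$ for all $(x,u)\in\SB\times U$.
\end{assumption}

Nothing else is required of $F_\theta$. In particular, it may have any number of spurious local minima.

\section{Safety filters based on learned envelopes}
We present two kernels, each with its own filter. The parameter $\eps\in(0,1]$ controls how far the correction may exceed \eqref{dist}.

\subsection{Staircase kernel}
Let $m$ be a positive integer with $\Delta<\lambda/(2m)$, and define
\begin{equation}\label{par1}
\delta=\frac{\lambda}{m},\quad \eta=\delta-2\Delta,\quad T=\frac{\lambda}{\eta},\quad b=(T\Gamma)^{1/m},\quad s_j=\frac{\eta}{L}\,b^j .
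\end{equation}
Then $T\ge1$, $b>1$, and $s_m=D$. The kernel charges $\delta$ per scale:
\begin{equation}\label{stair}
\psi(t)=\delta\min\{j\in\{0,1,\ldots\}\mid t\le s_j\}.
\end{equation}

For $c\in U$ and $R,r>0$, let $W$ be a maximal $r$-separated subset of $\{y\mid\|y\|\le R\}$ containing $0$, and put $\mathcal{N}(c,R,r)=\Pi(c+W)$. The set $W$ is computed offline, and comparing volumes gives $|W|\le(1+2R/r)^n$. Since $\Pi$ is non-expansive, $\mathcal{N}(c,R,r)$ contains $c$, lies within distance $R$ of $c$, and has a point within distance $r$ of every $w\in U$ with $\|w-c\|\le R$.

\noindent\textbf{Filter 1.}
\begin{enumerate}
\item Call a pair $(j,z)$ admissible if $0\le j\le m-1$, $z\in\mathcal{N}(v,Ts_{j+1}/\eps,s_j/2)$, and $F_\theta(x,z)\le j\delta+\Delta$. Choose an admissible pair that minimizes $\|z-v\|+\sigma_j$, where $\sigma_0=0$ and $\sigma_j=Ts_j$ for $j\ge1$. Set $u=z$.
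\item If some $y\in\bigcup_{i=1}^{j}\mathcal{N}(u,s_i,s_{i-1})$ has $F_\theta(x,y)\le F_\theta(x,u)-\eta$, set $u=y$ and repeat this step. Otherwise return $u$.
\end{enumerate}

\subsection{Logarithmic kernel}
The nets in Filter 1 grow exponentially with $n$. The second filter polls coordinate directions only. Define
\begin{equation}\label{par2}
\ell=\frac{\lambda}{2L},\quad \rho=\frac{\sqrt\eps\,\ell}{2},\quad a=\frac{\lambda}{\ln(1+16\Gamma^2/\eps)},\quad \kappa=\frac{\eps^3}{128n},\quad \bar k=\Big\lceil\log_2\frac{16\sqrt n\,\Gamma}{\eps^2}\Big\rceil,
\end{equation}
and take the kernel
\begin{equation}\label{logk}
\psi(t)=\frac a2\ln\Big(1+\frac{t^2}{\rho^2}\Big),
\end{equation}
for which $\psi(D)=\lambda/2$. At the current state, $\phi_\theta(u):=\rho\exp(F_\theta(x,u)/a)$ acts as a learned distance to the safe inputs. Let $e_1,\ldots,e_n$ be the coordinate vectors.

\noindent\textbf{Filter 2.} Start from $u=v$.
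\begin{enumerate}
\item If $\phi_\theta(u)\le0.9\ell$, return $u$. Otherwise begin a phase: set $\bar u=u$, $R=\phi_\theta(u)$, and
\[
G(y)=\frac{\sqrt{\eps^2R^2+\|y-\bar u\|^2}-\eps R}{1+\eps},\qquad J_\theta=\phi_\theta+G.
\]
\item Poll the points $y=\Pi(u\pm2^{-k}De_i)$ for $1\le i\le n$ and $0\le k\le\bar k$. If one has $J_\theta(y)\le J_\theta(u)-\kappa R$, set $u=y$. Otherwise return $u$.
\item If $\phi_\theta(u)\le R/2$, go to Step 1. Otherwise go to Step 2.
\end{enumerate}

\subsection{Performance analysis}
The following two theorems are proved in Appendices \ref{app:stair} and \ref{app:log}.

\begin{theorem}[Safety, recursive feasibility, and online cost]\label{th:stair}
Let $m\ge1$ and $\Delta<\lambda/(2m)$. Suppose that Assumptions \ref{A1} and \ref{A2} hold with the kernel \eqref{stair}. For every $x\in\SB$ and $v\in U$, Filter 1 is well defined and returns $u\in U$ with
\[
Q(x,u)\le0,\qquad \|u-v\|\le(1+\eps)\,d(x,v),
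\]
after at most
\begin{equation}\label{cost1}
2m\,(5T^2/\eps)^n\,\Gamma^{n/m}
\end{equation}
evaluations of $F_\theta$. For $m=1$, the factor $1+\eps$ can be replaced by $1$. Consequently, for every $x_0\in\SB$ and every sequence of nominal inputs, the filter returns an input at all times and $x_t\in\SB\subseteq X$ for all $t$.
\end{theorem}

The constant $T$ depends only on $m$ and $\Delta/\lambda$. For example, passing from $\Delta<\lambda/2$ to $\Delta<\lambda/4$ replaces $\Gamma^n$ by its square root.

\begin{theorem}[Polynomially many evaluations]\label{th:log}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with the kernel \eqref{logk} and
\begin{equation}\label{tol}
\Delta\le\frac{\eps^3\lambda}{384\,n\ln(1+16\Gamma^2/\eps)}.
\end{equation}
For every $x\in\SB$ and $v\in U$, Filter 2 returns $u\in U$ with
\[
Q(x,u)\le0,\qquad \|u-v\|\le(1+5\eps)\,d(x,v),
\]
after at most
\begin{equation}\label{cost2}
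1+2n(\bar k+1)\lceil64n/\eps^3\rceil\log_2(8\Gamma)
\end{equation}
evaluations of $F_\theta$ and projections onto $U$. The closed-loop conclusion of Theorem \ref{th:stair} holds as well.
\end{theorem}

In particular, both filters leave $v$ unchanged whenever $Q(x,v)\le-\lambda$.

The proofs use only \eqref{basic} and the two assumptions, so model mismatch can be treated as in \cite{he}. Let $B$ be $L_B$-Lipschitz, and let the real dynamics differ from $f$ by at most $\omega<\lambda/L_B$ in norm. Then both theorems hold for the real system with $(Q,\lambda)$ replaced by $(Q+L_B\omega,\lambda-L_B\omega)$.

\section{Limits of the trade-off}

\subsection{Lower bounds}
We next ask whether another target could do better. Some normalization is needed, since multiplying a target by a large constant makes any additive error negligible. We use the property in Lemma \ref{lem:env}(ii).

\begin{definition}[Label rule]
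A non-expansive label rule is a family $(g_z)_{z\in Z}$ of real functionals of $Q$ such that $|g_z(Q)-g_z(Q')|\le\|Q-Q'\|_\infty$. A $\Delta$-approximation is a function $g_\theta:Z\to\mathbb{R}$ with $|g_\theta(z)-g_z(Q)|\le\Delta$ for all $z$.
\end{definition}

The index set $Z$ is arbitrary, so the learned function may have additional arguments. The definition covers $Q$ itself, all envelopes, and minima, soft minima, or averages of $Q$ over arbitrary sets. Each scalar that is read counts as one evaluation.

Scalar systems suffice for the lower bounds. Let $U=[0,D/\sqrt n]^n$, $\mathcal{X}=\mathbb{R}$, $h(x)=B(x)=|x|-\lambda$, and
\begin{equation}\label{hard}
f_p(x,u)=\min\{1,|x|/\lambda\}\,p(u),
\end{equation}
where $p:U\to[0,2\lambda]$ is $L$-Lipschitz with $\min p=0$. For each such system, $B$ is a $\lambda$-contractive-set CBF and Assumption \ref{A1} holds.

An \emph{$N$-evaluation filter} is a possibly randomized algorithm that knows $x$, $v$, $U$, $B$, $\lambda$, $L$, $\Delta$, and the label rule, but obtains information on $p$ only from at most $N$ adaptively chosen values of $g_\theta$. Fix any $v\in U$. We say that the filter \emph{fails} if there are a system \eqref{hard} and a $\Delta$-approximation for which, starting from $x_0=\lambda\in\SB$, it produces $x_1\notin X$ with probability at least $1/4$.

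\begin{theorem}[Necessary online cost]\label{th:lower}
(i) For the rule $g_{(x,u)}(Q)=Q(x,u)$, every filter with $N+1\le\frac34(\Gamma/9)^n$ fails, even if $\Delta=0$.

(ii) Let $m\ge1$ be an integer, let $\Delta>\lambda/(2m+2)$, and suppose that
\[
K:=\Big(\frac{(\Gamma/9)^n}{12}\Big)^{1/m}\ge3 .
\]
For every non-expansive label rule, every filter with $N\le K/(10\ln K)$ fails.

(iii) If $\Delta>\lambda/2$ and $\Gamma>2$, then for every non-expansive label rule, every filter fails, whatever $N$ is.
\end{theorem}

\begin{corollary}\label{cor}
Let $N^*$ be the least $N\ge1$ for which some non-expansive label rule admits an $N$-evaluation filter that does not fail.

(i) Fix $n$, $m\ge1$, and $\Delta/\lambda\in(\frac1{2m+2},\frac1{2m})$. There are $c,C>0$ such that, for all large $\Gamma$,
\[
c\,\Gamma^{n/m}/\ln\Gamma\le N^*\le C\,\Gamma^{n/m}.
\]

(ii) If $\Gamma>108$ and $N^*\le N$, then
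\[
\Delta\le\frac{\lambda\ln(10N)}{n\ln(\Gamma/108)}.
\]
\end{corollary}

The proofs are in Appendices \ref{app:conc} and \ref{app:lower}. For fixed $\eps$ and large $\Gamma$, part (ii) shows that a filter whose cost is polynomial in $n$ and $\ln\Gamma$ can improve on \eqref{tol} by at most a factor $O(\ln(n\ln\Gamma))$.

\subsection{Discussion on envelope SACBFs}
The conflict between accuracy and online efficiency described in \cite{he} thus has a precise form. The optimal exponent of $\Gamma$ is $n/\lfloor\lambda/(2\Delta)\rfloor$ whenever $\lambda/(2\Delta)>1$ is not an integer.

At a given $\Delta$, the change of target does not worsen the standard sampling bound. If $Q$ is jointly $L_Q$-Lipschitz, nearest-neighbor interpolation on a $(\Delta/L_Q)$-net has error at most $\Delta$ for $Q$, and by Lemma \ref{lem:env}(i) also for $F$. The smaller errors needed by the faster filters do require more offline effort.

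Our cost measure counts evaluations. It does not bound the network size, the training effort, or the effort of certifying Assumption \ref{A2}, all of which may be exponential in the dimension. The constants have not been optimized. The lower bounds do not apply to filters that use the model online or inspect the network weights, or to labels that are not non-expansive, such as a stored discontinuous policy.

\section{Case study}
We illustrate the results on an example that can be analyzed exactly. Let $U=[0,1]$, $h(x)=B(x)=|x|-1$, $L\ge4$, and
\[
f(x,u)=\min\big\{2,\ Lu+3[x-\tfrac12]_+,\ L(1-u)+3[\tfrac12-x]_+\big\}.
\]
The input $u=0$ sends every $x\le1/2$ to the origin, and $u=1$ does so for every $x\ge1/2$. Thus $\lambda=1$, $\SB=X=[-1,1]$, and $\Gamma=L$. The input $u=1/2$ is never safe. At $x=0$ the safe inputs are $u\le1/L$, and at $x=1$ they are $u\ge1-1/L$.

By the intermediate value theorem, no continuous policy is safe in $X$. Nor is there an SACBF with safe set $X$ that is convex in $u$. Otherwise, the states with a feasible input in $[0,1/2]$ and those with a feasible input in $[1/2,1]$ would form two non-empty closed sets covering $X$. These sets would intersect, and convexity would make $u=1/2$ feasible at a common state. Local minimization of the exact $Q$ can also fail: at $x=1$, the input $u=0$ is a strict local minimizer with $Q=1/2>0$.

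For the kernel \eqref{logk}, we have $F\le\psi(D)=1/2$, so every witness at $x=1$ lies in $[1-1/(2L),1]$. Hence $F(1,\cdot)$ is strictly decreasing on $[0,1-1/(2L)]$, and the unsafe local minimum has disappeared. With $\Delta=0.1$ and $m=4$, Filter 1 keeps all of $X$ invariant using $O(L^{1/4})$ evaluations per step for fixed $\eps$. Under \eqref{tol}, Filter 2 does so using $O(\ln^2L)$ evaluations.

\section{Conclusions and future work}
Learning an envelope of a Lipschitz SACBF turns the feasibility guarantee of \cite{he} into a guarantee for explicit algorithms, with the same safe set and almost the same bound on the correction. For evaluation-based filters with non-expansive labels, the resulting exponents are optimal between the thresholds $\Delta=\lambda/(2m)$.

We have not determined the cost exactly at these thresholds, nor closed the logarithmic gaps. Other open tasks are to improve the dependence of \eqref{tol} on $\eps$, to learn envelopes by model-free RL, and to test the filters numerically.

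\appendix

\subsection{Proof of Lemma \ref{lem:env}}\label{app:env}
(i) Let $w$ be a witness of $u$ at $x$, and put $w'=\Pi(w+u'-u)$. As $\Pi$ is non-expansive and fixes $w$ and $u'$, we have $\|w'-w\|\le\|u'-u\|$ and $\|w'-u'\|\le\|w-u\|$. Using $w'$ in \eqref{envelope} gives
\[
F(x',u')-F(x,u)\le|Q(x',w')-Q(x,w)|.
\]
Exchanging the two pairs proves the claim.

(ii) For each $w$, the two objectives in \eqref{envelope} differ by at most $\|Q-Q'\|_\infty$.

(iii) We have $Q(x,w)+\lambda\le F(x,u)$, and Assumption \ref{A1} gives \eqref{witness}. By \eqref{basic}, $F(x,\cdot)$ has a zero. If $F(x,u)\le0$, then $\psi(\|u-w\|)=0$, so $\|u-w\|\le\lambda/L$. Now \eqref{witness} yields $Q(x,u)\le0$, and hence $f(x,u)\in\SB$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:stair}}\label{app:stair}
We fix $x\in\SB$ and omit it from the notation. Write $d=d(x,v)$, and let $w^*$ attain \eqref{dist}.

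\emph{An admissible pair exists.} Let $j^*$ be the least index in $\{0,\ldots,m-1\}$ with $d\le Ts_{j^*+1}/\eps$. It exists because $s_m=D$. By minimality, or because $\sigma_0=0$, we have $\sigma_{j^*}\le\eps d$.

If $d\le s_{j^*}$, put $z^*=v$. Otherwise, take the point of the segment $[v,w^*]$ at distance $s_{j^*}/2$ from $w^*$, and let $z^*\in\mathcal{N}(v,Ts_{j^*+1}/\eps,s_{j^*}/2)$ be within $s_{j^*}/2$ of it. In both cases $\|z^*-v\|\le d$ and $\|z^*-w^*\|\le s_{j^*}$. Hence $F(z^*)\le j^*\delta$, and $(j^*,z^*)$ is admissible. The pair $(j,z)$ chosen by the filter therefore satisfies
\begin{equation}\label{score}
\|z-v\|+\sigma_j\le d+\sigma_{j^*}\le(1+\eps)d .
\end{equation}

\emph{Termination and correction.} Initially $F_\theta(u)\le(m-1)\delta+\Delta$, and always $F_\theta\ge-\Delta$. The total decrease is thus at most $(m-1)\delta+2\Delta=\lambda-\eta$, so there are at most $T-1$ moves. Each has length at most $s_j$, and there is none if $j=0$. Hence $\|u-z\|\le\sigma_j$, and \eqref{score} bounds $\|u-v\|$. If $m=1$, then $\sigma_{j^*}=0$ and the bound is $d$.

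\emph{Safety.} The returned input satisfies
\begin{equation}\label{level}
F(u)\le F_\theta(z)+\Delta\le j\delta+2\Delta<(j+1)\delta .
\end{equation}
Let $w$ be a witness of $u$, and write $\psi(\|u-w\|)=i\delta$. Then $\|u-w\|\le s_i$, and $i\le j$ by \eqref{level}. Suppose that $i\ge1$. Some $y\in\mathcal{N}(u,s_i,s_{i-1})$ is within $s_{i-1}$ of $w$, so $F(y)\le F(u)-\delta$. This gives
\[
F_\theta(y)\le F_\theta(u)-\delta+2\Delta=F_\theta(u)-\eta,
\]
which contradicts termination. Thus $\|u-w\|\le s_0=\eta/L$, and \eqref{witness} and \eqref{level} yield
\[
Q(u)\le-\lambda+(m-1)\delta+2\Delta+\eta=0 .
\]
The closed-loop statement follows from \eqref{basic} by induction on $t$.

\emph{Cost.} Step 1 uses at most $m(1+4Tb/\eps)^n\le m(5Tb/\eps)^n$ evaluations. Step 2 is executed at most $T$ times, with at most $m(3b)^n$ evaluations each. The total is at most $2m(5Tb/\eps)^n$, and $b\le T\Gamma^{1/m}$ gives \eqref{cost1}. \hfill$\square$

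\subsection{Proof of Theorem \ref{th:log}}\label{app:log}
Again we fix and omit $x\in\SB$. Put $c(w)=\exp([Q(w)+\lambda]_+/a)\ge1$ and
\begin{equation}\label{phi}
\phi(u):=\rho\,e^{F(u)/a}=\min_{w\in U}c(w)\sqrt{\rho^2+\|u-w\|^2}.
\end{equation}
The minimizers in \eqref{phi} are the witnesses of $u$. With $\tau=\Delta/a$, Assumption \ref{A2} and \eqref{tol} give
\begin{equation}\label{mult}
e^{-\tau}\phi\le\phi_\theta\le e^{\tau}\phi,\qquad \tau\le\kappa/3\le\eps/384,\qquad e^\tau\le1.003 .
\end{equation}
By \eqref{basic}, $F\le\psi(D)=\lambda/2$ on $U$. By \eqref{witness}, every input within distance $\ell$ of one of its witnesses therefore has $Q\le0$.

During a phase, $J_\theta(u)$ starts at $R$ and decreases, and $G\ge0$. Hence, at every execution of Step 2,
\begin{equation}\label{inv}
R/2<\phi_\theta(u)\le J_\theta(u)\le R,\qquad R/3\le\phi(u)\le2R .
\end{equation}

\emph{A poll succeeds whenever a witness is far away.} Consider an execution of Step 2, and suppose that $u$ has a witness $w$ with $\|u-w\|>\ell$. Write $J=\phi+G$, $c=c(w)$, and
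\[
r=\sqrt{\rho^2+\|u-w\|^2},\quad \alpha=\frac cr,\quad \beta=\frac{1}{(1+\eps)\sqrt{\eps^2R^2+\|u-\bar u\|^2}},\quad H=\alpha+\beta .
\]
The point $z=(\alpha w+\beta\bar u)/H$ lies in $U$. Bound $\phi(y)$ by the term of $w$ in \eqref{phi}, and apply $\sqrt{q}\le\sqrt{q_0}+(q-q_0)/(2\sqrt{q_0})$ to both square roots. For all $y\in U$ this gives
\begin{equation}\label{major}
J(y)\le J(u)+\frac H2\big(\|y-z\|^2-\|u-z\|^2\big).
\end{equation}
Since $\rho^2/\ell^2=\eps/4$, we have $\|u-w\|/r\ge(1+\eps/4)^{-1/2}\ge1-\eps/8$. Also $\beta\|u-\bar u\|\le1/(1+\eps)\le1-\eps/2$. As $c\ge1$,
\[
H\|u-z\|=\|\alpha(u-w)+\beta(u-\bar u)\|\ge c(1-\eps/8)-(1-\eps/2)\ge3c\eps/8 .
\]
We use two bounds on $H$, both based on \eqref{inv}. From $\alpha=c^2/\phi(u)\le3c^2/R$ and $\beta\le1/(\eps R)$, we get $H\le4c^2/(\eps R)$. From $\ell\le r\le\phi(u)\le2R$, we get $H\le c/r+2/(\eps r)\le3c/(\eps\ell)$. Therefore
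\begin{equation}\label{two}
H\|u-z\|^2\ge\frac{9\eps^3R}{256},\qquad \|u-z\|\ge\frac{\eps^2\ell}{8}=\frac{\eps^2D}{16\Gamma}.
\end{equation}

Choose $i$ with $t:=|z_i-u_i|\ge\|z-u\|/\sqrt n$. By \eqref{two}, $2^{-\bar k}D\le t\le D$. So some polled step $s=2^{-k}D$ satisfies $2t/3\le s\le4t/3$. Let $y=\Pi(u+\operatorname{sign}(z_i-u_i)\,s\,e_i)$. Since $z\in U$,
\[
\|y-z\|^2\le\|u-z\|^2-t^2+(t-s)^2\le\Big(1-\frac{8}{9n}\Big)\|u-z\|^2 .
\]
With \eqref{major} and \eqref{two}, this gives $J(y)\le J(u)-\eps^3R/(64n)=J(u)-2\kappa R$.

It remains to include the learning error. By \eqref{mult} and \eqref{inv},
\[
J(u)\le J_\theta(u)+(e^\tau-1)R\le e^\tau R .
\]
Thus $\phi(y)\le J(y)\le e^\tau R$, and so $J_\theta(y)\le J(y)+(e^\tau-1)e^\tau R$. Combining these bounds with $e^{2\tau}-1\le3\tau\le\kappa$, we obtain
\[
J_\theta(y)\le J_\theta(u)-2\kappa R+(e^{2\tau}-1)R\le J_\theta(u)-\kappa R .
\]
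Hence the poll succeeds.

\emph{Safety.} If the filter returns in Step 2, every witness of $u$ is within distance $\ell$, by what was just proved. If it returns in Step 1, every witness satisfies $\|u-w\|\le\phi(u)\le0.9e^\tau\ell\le\ell$. In both cases $Q(u)\le0$.

\emph{Cost.} Let $R_i$ be the value of $R$ in phase $i$. Then $R_{i+1}\le R_i/2$ and $R_i>0.9\ell=0.45D/\Gamma$. As $\rho\le D/8$, we have $R_1\le e^\tau\sqrt{\rho^2+D^2}\le1.02D$. There are thus at most $\log_2(8\Gamma)$ phases. By \eqref{inv}, a phase contains at most $\lceil1/(2\kappa)\rceil=\lceil64n/\eps^3\rceil$ polls, each with $2n(\bar k+1)$ points. This proves termination and \eqref{cost2}. The closed-loop statement follows from \eqref{basic} by induction.

\emph{Correction.} If no phase begins, then $u=v$. Otherwise, let $u^{(i)}$ be the last point of phase $i$, and let $u^{(0)}=v$. From $J_\theta(u^{(i)})\le R_i$ we get
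\[
\|u^{(i)}-u^{(i-1)}\|\le(1+\eps)\big(R_i-\phi_\theta(u^{(i)})\big)+\eps R_i .
\]
Here $\phi_\theta(u^{(i)})=R_{i+1}$ in every phase but the last, and $\sum_iR_i\le2R_1$. Summation gives $\|u-v\|\le(1+3\eps)R_1$.

Let $d=d(x,v)$. Since a phase began, \eqref{phi} and \eqref{mult} give
\[
\rho^2+d^2\ge\phi(v)^2\ge(0.9e^{-\tau}\ell)^2\ge3\ell^2/4=3\rho^2/\eps .
\]
Hence $\rho^2+d^2\le d^2/(1-\eps/3)\le(1+\eps/2)d^2$, and so $R_1\le e^\tau(1+\eps/4)d$. Finally,
\[
(1+3\eps)(1+\eps/4)e^\tau\le(1+4\eps)(1+\eps/5)\le1+5\eps ,
\]
which completes the proof. \hfill$\square$

\subsection{A concentration lemma}\label{app:conc}
To obtain the exact exponent, we need every label to concentrate in an interval whose length equals its Lipschitz constant. Step 3 of the following proof is the tensorization argument of \cite{bobkov}, which we include for completeness.

\begin{lemma}\label{lem:conc}
Let $K\ge3$, let $m,M\ge1$ be integers, and let $\mu$ be a probability measure on $\Xi=\{0,\ldots,m+1\}$ with $\mu(j+1)=K\mu(j)$ for $0\le j<m$. Suppose that $g:\Xi^M\to\mathbb{R}$ satisfies $|g(\xi)-g(\xi')|\le\delta\|\xi-\xi'\|_\infty$. Then, under the product measure $\mu^M$, there is $t\in\mathbb{R}$ with
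\[
\mu^M\big(g\notin[t,t+\delta]\big)\le\frac{2\ln K}{K}.
\]
\end{lemma}

\emph{Proof:} Let $I(q)=\min\{1-(1-q)^K,\ q^{1/K}\}$, which is an increasing concave bijection of $[0,1]$. For a set $A$, let $A^+$ be the set of points at supremum distance at most $1$ from $A$. We show that
\begin{equation}\label{iso}
\mu^M(A^+)\ge I(\mu^M(A))\quad\text{for all }A\subseteq\Xi^M .
\end{equation}

\emph{Step 1: properties of $I$.} For $I_1(q)=1-(1-q)^K$ and $0<q<1$, the ratio
\[
\frac{I_1(q)}{qI_1'(q)}=\int_0^1\Big(\frac{1-yq}{1-q}\Big)^{K-1}dy
\]
is non-decreasing in $q$. So $s\mapsto-\ln I_1(e^{-s})$ is convex on $[0,\infty)$. Its maximum with $s/K$, which is $-\ln I(e^{-s})$, is convex and vanishes at $0$, and is therefore superadditive. This proves the first inequality in
\begin{equation}\label{sub}
I(qq')\le I(q)I(q'),\qquad I^{-1}(qq')\ge I^{-1}(q)I^{-1}(q').
\end{equation}
The second follows by applying the first to $I^{-1}(q)$ and $I^{-1}(q')$. Inverting the two branches of $I$ also gives
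\begin{equation}\label{dual}
I^{-1}(q)=\max\{1-(1-q)^{1/K},\ q^K\}=1-I(1-q).
\end{equation}

\emph{Step 2: the case $M=1$.} Let $q=\mu(A)$. If $A$ contains neither $m$ nor $m+1$, then $A^+\supseteq A+1$, so $\mu(A^+)\ge Kq\ge I_1(q)$. Otherwise $A^+$ contains both. Then $C=\Xi\setminus A^+$ lies in $\{0,\ldots,m-1\}$, and $C+1$ is disjoint from $A$. Thus $K\mu(C)\le1-q$, and $\mu(A^+)\ge1-(1-q)/K\ge q^{1/K}$.

\emph{Step 3: tensorization.} For $y:\Xi\to[0,1]$, let $y^+(j)=\max_{|i-j|\le1}y(i)$. We claim that
\begin{equation}\label{func}
\mathbb{E}_\mu I(y^+)\ge I(\mathbb{E}_\mu y).
\end{equation}
The functions $y$ that are non-increasing along a fixed ordering of $\Xi$ form a simplex, whose vertices are indicators of nested sets. On this simplex $y\mapsto y^+$ is linear, so the left side of \eqref{func} is concave. For fixed $\mathbb{E}_\mu y$, its minimum is thus attained on an edge. So we may assume that $y=r1_S+(1-r)1_{S'}$ with $S'\subseteq S$ and $r\in[0,1]$.

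The left side of \eqref{func} then equals $I(r)\mu(S^+)+(1-I(r))\mu(S'^+)$. By Step 2, it suffices to prove
\[
I(r)I(q)+(1-I(r))I(q')\ge I(rq+(1-r)q'),\qquad 0\le q'\le q\le1 .
\]
For fixed $r$, the left side is concave in $(q,q')$. Along a line on which the right side is constant, it is therefore minimized on the boundary of the triangle. For $q'=q$ equality holds. For $q'=0$ the claim is the first inequality in \eqref{sub}. For $q=1$ it is, by \eqref{dual}, the second inequality in \eqref{sub} at $1-r$ and $1-q'$. This proves \eqref{func}.

Now suppose that \eqref{iso} holds for $M-1$. Let $A_j$ be the section of $A$ with last coordinate $j$, and put $y(j)=\mu^{M-1}(A_j)$. The $j$th section of $A^+$ contains $(A_i)^+$ whenever $|i-j|\le1$, so its measure is at least $I(y^+(j))$. Averaging over $j$ and using \eqref{func} proves \eqref{iso}.

\emph{Step 4: conclusion.} Put $q=(\ln K)/K$, and let $t$ be the least number with $\mu^M(g\le t)\ge q$. Then $\mu^M(g<t)<q$. Since $g\le t+\delta$ on $\{g\le t\}^+$, \eqref{iso} and $\ln K\ge1$ give
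\[
\mu^M(g>t+\delta)\le1-I(q)\le\max\Big\{\frac1K,\frac{\ln(1/q)}{K}\Big\}\le q .
\]
Adding the two bounds proves the lemma. \hfill$\square$

\subsection{Proofs of Theorem \ref{th:lower} and Corollary \ref{cor}}\label{app:lower}
For the systems \eqref{hard}, $Q_p=f_p-\lambda$ and $\|Q_p-Q_{p'}\|_\infty=\|p-p'\|_\infty$. From $x_0=\lambda$, we have $x_1\in X$ exactly when $p(u)\le\lambda$.

Let $u_1,\ldots,u_M$ be a maximal subset of $U$ with pairwise distances greater than $2.1\lambda/L$. The closed balls of this radius around these points cover $U$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so
\[
M\ge\Big(\frac{\Gamma}{2.1\sqrt{2\pi e}}\Big)^n\ge(\Gamma/9)^n .
\]

In each part we choose a random instance, that is, a system and a $\Delta$-approximation, whose distribution does not depend on the filter. We show that every deterministic filter violates the constraint with probability at least $1/4$. Averaging over the random choices of a randomized filter then gives one instance on which that filter fails.

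\emph{Part (i).} Take $p(u)=\min\{1.05\lambda,L\|u-u_i\|\}$ with $i$ uniformly distributed. This function equals $1.05\lambda$ outside the ball of radius $1.05\lambda/L$ around $u_i$, and these $M$ balls are disjoint. Run the filter with the answers corresponding to the constant function $1.05\lambda$. The queried inputs and the output meet at most $N+1$ balls. For every other $i$, the actual run is the same and its output is unsafe. This has probability at least $1-(N+1)/M\ge1/4$.

\emph{Part (ii).} Here let $\delta=\min\{2\Delta,\lambda/m\}$, so that $\lambda<(m+1)\delta\le2\lambda$. For $\xi\in\Xi^M$ define
\[
p_\xi(u)=\min\Big\{(m+1)\delta,\ \min_{i}\big(\delta\xi_i+L\|u-u_i\|\big)\Big\}.
\]
Then $\|p_\xi-p_{\xi'}\|_\infty\le\delta\|\xi-\xi'\|_\infty$. The function $p_\xi$ defines a system of the form \eqref{hard} whenever $\xi$ belongs to $V=\{\xi\mid\min_i\xi_i=0\}$. Draw $\xi$ from $\mu^M$, where
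\[
\mu(m+1)=\frac12,\qquad \mu(j)=\frac{K^j}{2\sum_{i=0}^mK^i},\quad 0\le j\le m .
\]
We have $\mu(0)\ge K^{-m}/4$ and $M\ge12K^m$, so $\mu^M(\xi\notin V)\le e^{-3}$. Outcomes outside $V$ will not be counted as violations.

For each $z\in Z$, extend the label to all of $\Xi^M$ by
\[
\tilde g_z(\xi)=\min_{\xi'\in V}\big\{g_z(Q_{p_{\xi'}})+\delta\|\xi-\xi'\|_\infty\big\}.
\]
This function is $\delta$-Lipschitz, and on $V$ it equals $g_z(Q_{p_\xi})$ because the rule is non-expansive. By Lemma \ref{lem:conc}, there is a number $\bar g(z)$, independent of $\xi$, such that
\[
|\tilde g_z(\xi)-\bar g(z)|\le\delta/2\le\Delta
\]
except with probability at most $2(\ln K)/K$. Let $g_\theta(z)$ be the point of $[\tilde g_z(\xi)-\Delta,\tilde g_z(\xi)+\Delta]$ closest to $\bar g(z)$. For $\xi\in V$ this is a $\Delta$-approximation, fixed before the filter runs.

Run the filter with the answers $\bar g$. Its queries and its output $u^*$ do not depend on $\xi$. The actual run is the same except with probability at most $2N(\ln K)/K\le1/5$. The inequality $p_\xi(u^*)\le\lambda$ requires an index $i$ with $\|u^*-u_i\|\le\lambda/L$ and $\xi_i\le m$. At most one index meets the first condition, so this event has probability at most $1/2$. Therefore $\xi\in V$ and the constraint is violated with probability at least
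\[
1-e^{-3}-\tfrac15-\tfrac12>\tfrac14 .
\]

\emph{Part (iii).} Let $w_1,w_2$ be opposite vertices of $U$, and put $p_i(u)=\min\{2\Delta,2\lambda,L\|u-w_i\|\}$. As $\|p_1-p_2\|_\infty\le2\Delta$, the average of the two sets of labels is a $\Delta$-approximation for both systems. Since $2\Delta>\lambda$ and $D>2\lambda/L$, no input is safe for both. Choosing $i$ uniformly gives a violation with probability at least $1/2$. \hfill$\square$

\emph{Proof of Corollary \ref{cor}.} In (i), the upper bound follows from Theorem \ref{th:stair} with $\eps=1$ and Lemma \ref{lem:env}(ii). The lower bound is Theorem \ref{th:lower}(ii).

For (ii) we may assume $\Delta>0$. By Theorem \ref{th:lower}(iii), $m=\lfloor\lambda/(2\Delta)\rfloor\ge1$, and by construction $\Delta>\lambda/(2m+2)$. By Theorem \ref{th:lower}(ii), either $K<3$ or $N>K/(10\ln K)\ge\sqrt K/10$. In both cases $\ln K\le2\ln(10N)$. On the other hand,
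\[
\ln K=\frac{n\ln(\Gamma/9)-\ln12}{m}\ge\frac{2\Delta}{\lambda}\,n\ln\frac{\Gamma}{108}.
\]
Comparing the two bounds proves (ii). \hfill$\square$

\end{document}
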